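\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\SLA}{\textbf{SLA}}
\newcommand{\SLAL}{\textbf{SLAL}}
\newcommand{\SLAC}{\textbf{SLAC}}
\newcommand{\pt}{\mathit{pt}}
\newcommand{\Arr}{\mathrm{Arr}}
\newcommand{\Emp}{\mathrm{Emp}}
\newcommand{\Al}{\mathrm{Al}}
\newcommand{\True}{\mathrm{True}}
\newcommand{\False}{\mathrm{False}}
\newcommand{\Dom}{\mathrm{Dom}}
\newcommand{\ls}{\mathrm{ls}}
\newcommand{\mls}{\mathrm{mls}}
\newcommand{\hls}{\mathrm{hls}}
\newcommand{\nx}{\mathrm{nx}}
\newcommand{\pv}{\mathrm{pv}}
\newcommand{\sz}{\mathrm{sz}}
\newcommand{\en}{\mathrm{end}}
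\newcommand{\len}{\mathsf{len}}
\newcommand{\cells}{\mathsf{cells}}
\newcommand{\has}{\mathsf{has}}
\newcommand{\inc}{\mathsf{inc}}
\newcommand{\back}{\mathsf{back}}
\newcommand{\size}{\mathsf{size}}
\newcommand{\run}{\mathrm{run}}
\newcommand{\Path}{\mathrm{Path}}
\newcommand{\Code}{\mathrm{Code}}
\newcommand{\Lists}{\mathrm{Lists}}

\title{Decidability for Entailments with Arrays and Lists of Arrays\\
beyond Symbolic Heaps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that validity of entailments is decidable in a separation logic with
Presburger arithmetic, arrays, and lists whose nodes may themselves be arrays of
variable size. Boolean connectives, the separating conjunction, and quantifiers
over addresses and list lengths may be nested freely. The main restrictions are
that the end points of lists and the arguments of points-to atoms are not
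quantified, that quantified addresses are compared only by order, constant offsets
and congruences, and that there is no magic wand. List-free symbolic heaps with
full arithmetic on existential variables are also allowed at the top level, if
their array sizes or their points-to addresses are unquantified. The theorem
contains both decidability theorems of Kimura and Tatsuta, and the decidability
results for entailment of Brotherston et al.\ and of Su et al. The proof rearranges
a model so that boundedly many pointers cross any address, and then solves an
emptiness problem for automata with counting constraints and variable bounds on
runs. Node sizes may be bounded from above by variables. If they may be bounded
from below by variables as well, the problem becomes undecidable.
\end{abstract}

\section{Introduction}

Separation logic~\cite{Rey02} describes the memory of a pointer program piece by
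piece, and a verifier based on it has to decide entailments between such
descriptions. Many decision procedures are restricted to symbolic heaps, where
spatial atoms are joined only by the separating conjunction~\cite{BCO04}. Kimura
and Tatsuta~\cite{KT21} proved two decidability theorems for symbolic heaps with
Presburger arithmetic and arrays. The first is for a list-free system \SLA\ with
existential variables, and it requires that these variables do not occur in the
array sizes of the succedent. The second is for a quantifier-free system \SLAL\
with singly- and doubly-linked lists.

In \SLAL, arrays and lists lie side by side. In low-level programs they are also
nested and overlaid. A memory allocator cuts an array into chunks of varying size,
stores the size of each chunk in its header, and links some of the chunks into a
free list~\cite{CDOY06,FS16}. Its invariant needs lists whose nodes are arrays, a
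conjunction of two descriptions of the same region, and a universal quantifier
that relates the two descriptions.

This paper introduces a system \SLAC\ (Separation Logic with Arrays and Chunk
lists) that has these features. Its lists may be doubly linked or sorted by
address, their lengths and total sizes may be used in arithmetic, and their chunk
sizes may be bounded from above by a variable. Its formulas are closed under
negation, conjunction, the separating conjunction, and quantification over
addresses and lengths. A quantified address may be a bound of an array, may be
tested for membership in a list, and may be used to test the data in a cell. It is
compared with other addresses only by order, constant offsets and congruences, and
it is never an end point of a list or an argument of a points-to atom. Symbolic
heaps satisfying the condition of Kimura and Tatsuta, with full arithmetic on
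their existential variables, may be combined with these formulas by Boolean
connectives.

The main theorem (Theorem~\ref{thm:main}) says that validity of entailments in
\SLAC\ is decidable. Both theorems of~\cite{KT21} are special cases, and our proof
does not use them. We also show a limit of this result: when variables may bound
the chunk sizes from both sides, the problem is undecidable
(Theorem~\ref{thm:undec}).

The proof has two key ideas. The first is \emph{width collapse}. The unroll
collapse of~\cite{BCO04,KT21} replaces a list by a short one. This is not possible
here, because a formula can measure a list or make it fill an array. We keep all
nodes and change only the order in which they are linked, so that boundedly many
pointers cross any address. Such a heap can be read by a finite automaton from low
addresses to high ones. The second idea deals with the bounds on chunk sizes.
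Together with lengths they express $x\le yz$, so that Presburger arithmetic does
not suffice. We decide emptiness for automata that have both a Presburger
constraint on the numbers of transitions and variable upper bounds on runs of
transitions.

Besides~\cite{KT21}, the closest results we know are the following two.
Brotherston, Gorogiannis and Kanovich~\cite{BGK17} decided list-free entailments
in which no existential variable is stored by a points-to atom. Su, Wu and
Sighireanu~\cite{SWS24} decided quantifier-free entailments of symbolic heaps with
lists of adjacent chunks whose sizes have a variable upper bound. Their system has
no linked lists, lengths or overlays. Both decidability results follow from our
theorem, although their complexity bounds do not. Linked lists of chunks come from
Calcagno et al.~\cite{CDOY06}, and Fang and Sighireanu~\cite{FS16} overlaid them
on lists of adjacent chunks. These two papers use sound procedures for entailment
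inside a static analysis, and we know of no earlier decision procedure for
entailments with such lists. Unlike~\cite{CDOY06}, we regard a header as one cell
with several fields. Without arrays and pointer arithmetic, lists under negation
and the separating conjunction were studied in~\cite{BDL12,DLM21}, and lists with
lengths in~\cite{BIP10}.

We use several known techniques. Cutting lists at named and shared cells is
standard~\cite{BBH06}, and so is expressing the separating conjunction by set
quantifiers~\cite{BDL12}. Monadic logic with cardinality constraints, without our
bounds on runs, was decided in~\cite{KR03,WPK09}. Our procedure for automata is
modelled on the decomposition method of Mayr and Kosaraju~\cite{May84,Kos82}. Its
distinction between bounded and unbounded quantities also appears in the procedure
of Givan et al.~\cite{GMWK02} for linear constraints together with $x\le yz$.

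Section~\ref{sec:logic} defines \SLAC, states the main theorem, and derives the
earlier results from it. Section~\ref{sec:collapse} proves width collapse, and
Section~\ref{sec:aut} solves the problem on automata. Section~\ref{sec:trans}
translates formulas into that problem, and Section~\ref{sec:dec} finishes the
proof of the main theorem. Section~\ref{sec:undec} proves the undecidability
result, and Section~\ref{sec:concl} concludes.

\section{Separation Logic with Arrays and Chunk Lists}\label{sec:logic}

This section defines the formulas of \SLAC\ and then adds symbolic heaps to them.

\subsection{Syntax of \SLAC}

Fix the number $\pt\ge3$ of fields of a cell. There are three sorts of variables:
\emph{parameters} $x,y,z$, \emph{positions} $p,q$, and \emph{counters} $n$. We
write $c$ for numerals.
\begin{align*}
\text{Terms}\quad t &::= x \mid c \mid t+t\\
\text{Addresses}\quad e &::= t \mid p+c\\
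\text{Formulas}\quad F &::= \Pi \mid e\le e \mid e\equiv_{c'} c \mid \Arr(e,e)
   \mid t\hookrightarrow_i t \mid \theta[e] \mid L(t,t;C)\\
 &\qquad \mid \neg F \mid F\land F \mid F*F \mid \exists p\,F \mid \exists n\,F
\end{align*}
We also use $u,v,w$ for terms, and write $p$ for $p+0$. The modulus $c'$ is a
positive numeral. A \emph{pure formula} $\Pi$ is any Presburger formula whose free
variables are parameters and counters. In a \emph{field atom}
$t\hookrightarrow_i u$ we require $i\in\{1,2,3\}$. In a \emph{data atom}
$\theta[e]$, $\theta$ is any Presburger formula whose free variables are among the
parameters and the special variables $\xi_4,\dots,\xi_\pt$.

In a \emph{list atom} $L(t,u;C)$, the kind $L$ is $\ls$ (linked cells), $\mls$
(linked chunks) or $\hls$ (adjacent chunks). The set $C$ is finite, is omitted
when empty, and consists of \emph{side conditions} of the following forms:
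\begin{itemize}
\item $\len=n$, $\cells=n$, $\has\ e$, and $\inc$, for all kinds;
\item $\back(v,w)$, for $\ls$ and $\mls$;
\item $\size\le v$ and $\size\in U$, for $\mls$ and $\hls$, where $U\subseteq\N$
is given by a Presburger formula without parameters.
\end{itemize}
A formula is \emph{closed} if its only free variables are parameters. The other
connectives, $\forall$, $=$, $<$, $\True$ and $\False$ are defined as usual.

\subsection{Semantics of \SLAC}

A \emph{store} $s$ maps variables to $\N$ and extends to terms and addresses. A
\emph{heap} $h$ is a finite partial function from $\N$ to $\N^\pt$, and $h|_D$ is
its restriction to $D$. For $a\in\Dom(h)$, the first three fields of $h(a)$ are
written $\nx(a)$, $\pv(a)$ and $\sz(a)$. They are the next pointer, the previous
pointer and the size. The remaining fields are the \emph{data} of $a$. We put
$\en(a)=a+\sz(a)$, and call the interval $[a,\en(a))$ the \emph{chunk} at $a$.
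Each kind of list has a link function and gives each cell an extent:
\[
\begin{array}{c|ccc}
 & \ls & \mls & \hls\\ \hline
\text{link} & \nx & \nx & \en\\
\text{extent of }a & \{a\} & [a,\en(a)) & [a,\en(a))
\end{array}
\]

\begin{defi}
An \emph{$L$-path} of $h$ from $a_0$ to $a_k$ is a sequence $a_0,\dots,a_k$ with
$k\ge0$ and the following properties. Its \emph{nodes} $a_0,\dots,a_{k-1}$ are in
$\Dom(h)$, the link of $a_i$ is $a_{i+1}$ for $i<k$, and the extents of
$a_0,\dots,a_{k-1}$ are nonempty, pairwise disjoint and contained in $\Dom(h)$.
The union of these extents is the \emph{footprint} of the path. Under a store $s$,
the path satisfies
\begin{itemize}
\item $\len=n$ if $k=s(n)$, and $\cells=n$ if the footprint has $s(n)$ elements;
\item $\has\ e$ if $s(e)$ is a node, and $\inc$ if $a_0<\dots<a_{k-1}$;
\item $\back(v,w)$ if, putting $a_{-1}=s(w)$, we have $a_{k-1}=s(v)$ and
$\pv(a_i)=a_{i-1}$ for $0\le i<k$;
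\item $\size\le v$ if $\sz(a)\le s(v)$ for every node $a$, and $\size\in U$ if
$\sz(a)\in U$ for every node $a$.
\end{itemize}
\end{defi}

The nodes of a path are distinct, but $a_k$ may be one of them. Thus cyclic lists
are allowed, as in~\cite{KT21}. Pure formulas, comparisons and congruences do not
depend on the heap. Negation and conjunction are classical, and quantifiers range
over $\N$. The other cases of $s,h\models F$ are:
\begin{itemize}
\item $\Arr(e,e')$ holds if $s(e)\le s(e')$ and $\Dom(h)=[s(e),s(e')]$;
\item $t\hookrightarrow_i u$ holds if $s(t)\in\Dom(h)$ and the $i$-th field of
$h(s(t))$ is $s(u)$;
\item $\theta[e]$ holds if $s(e)\in\Dom(h)$ and $\theta$ is true under $s$ when
$\xi_4,\dots,\xi_\pt$ are the data of $s(e)$;
\item $L(t,u;C)$ holds if some $L$-path from $s(t)$ to $s(u)$ satisfies $C$ and
has footprint $\Dom(h)$;
\item $F_1*F_2$ holds if $\Dom(h)$ is a disjoint union of sets $D_1,D_2$ with
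$s,h|_{D_i}\models F_i$ for $i=1,2$.
\end{itemize}
We write $\Al(e)$ for $\Arr(e,e)*\True$, which says that $e$ is allocated, and
$\Emp$ for $\neg\exists p\,\Al(p)$. The points-to atom
$t\mapsto(u_1,\dots,u_\pt)$ stands for
\[
\Arr(t,t)\land\bigwedge_{i\le3}t\hookrightarrow_i u_i\land
\Bigl(\bigwedge_{i\ge4}\xi_i=u_i\Bigr)[t].
\]

\begin{exa}
Let $\pt=4$, and let the data $0$ mark a free chunk. Consider an allocator that
manages $[x,y)$ and keeps exactly the free chunks in an address-ordered list
starting at $z$. Its invariant is
\begin{align*}
&0<x\land\hls(x,y)\land(\mls(z,0;\inc)*\True)\\
&\quad\land\forall p\,\bigl((\mls(z,0;\has\ p)*\True)\leftrightarrow
(\hls(x,y;\has\ p)\land(\xi_4=0)[p])\bigr).
\end{align*}
During a first-fit search for a chunk larger than $v$ that has reached $z'$, one
also has $\mls(z,z';\size\le v)*\True$.
\end{exa}

\begin{exa}
For given $x,y,z$, some heap satisfies
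$\exists n\,(n=z\land\hls(1,1+x;\len=n,\size\le y))$ if and only if
$z\le x\le yz$. So the relations that formulas impose on parameters go beyond
Presburger arithmetic.
\end{exa}

\subsection{Decidability Theorem}

A \emph{list-free symbolic heap} has the form
$\exists\vec y\,(\Pi\land\sigma_1*\dots*\sigma_m)$. Here $\vec y$ are parameters,
$\Pi$ has no counters, each $\sigma_j$ is $t\mapsto(\vec u)$ or $\Arr(t,u)$, and
the empty product is $\Emp$. It is interpreted in the obvious way. We call it
\emph{anchored} if at least one of the following holds:
\begin{itemize}
\item[(A1)] every array atom is of the form $\Arr(t,t+u)$, and no variable of
$\vec y$ occurs in $u$;
\item[(A2)] no variable of $\vec y$ occurs in the address $t$ of a points-to atom.
\end{itemize}
(A1) is the condition of Kimura and Tatsuta. An \emph{assertion} is a Boolean
combination of closed formulas and anchored list-free symbolic heaps. An
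\emph{entailment} of \SLAC\ has the form $A\vdash B_1,\dots,B_k$, where $A$ and
the $B_i$ are assertions. It is \emph{valid} if every $(s,h)$ that satisfies $A$
satisfies some $B_i$.

\begin{thm}[Decidability of \SLAC]\label{thm:main}
Satisfiability of assertions and validity of entailments in \SLAC\ are decidable.
\end{thm}

The proof is given in Sections~\ref{sec:collapse}--\ref{sec:dec}.

\subsection{Other Systems with Arrays}

We check that the decidability results mentioned in the introduction follow from
Theorem~\ref{thm:main}. Existential quantifiers of an antecedent are dropped as
usual. If a system forbids allocating $0$, we add $\neg\Al(0)$ to the antecedent.
If it has fewer than three fields, we leave the missing fields unspecified, by
omitting their conjuncts in a formula and by using fresh existential variables in
a symbolic heap. These changes preserve validity.

\begin{enumerate}
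\item In the first theorem of~\cite{KT21}, the antecedent is a closed formula and
each symbolic heap of the succedent satisfies (A1).

\item The symbolic heaps of \SLAL\ are closed formulas. Its $\ls(t,u)$ is our
$\ls(t,u)$, and its $\mathrm{dll}(t,u,v,w)$ is $\ls(t,u;\back(v,w))$.

\item The quantifier-free symbolic heaps of~\cite{SWS24} are closed formulas when
their only field is taken to be $\sz$. Their block $\mathrm{blk}(t,u)$ is
$\exists p\,(p+1=u\land\Arr(t,p))$. Their heap list with bound $v$ is
$\hls(t,u;\size\in[2,\infty),\size\le v)$, without the last condition if
$v=\infty$.

\item In~\cite{BGK17}, an entailment $\varphi\vdash\psi$ is list-free, $\varphi$
is quantifier-free, and no existential variable occurs in a value stored by a
points-to atom of $\psi$. Let $g$ map the points-to atoms of $\psi$ to those of
$\varphi$. Form $\psi_g$ by giving each points-to atom the address of its image,
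and adding the equation between its old and new addresses. Then $\psi_g$ satisfies
(A2) and implies $\psi$.

Conversely, let $\varphi\vdash\psi$ be valid and $s,h\models\varphi$. As
in~\cite{BGK17}, overwrite the arrays of $\varphi$ with a value that no points-to
atom of $\psi$ stores under $s$. The new heap satisfies $\varphi$ and hence
$\psi$, and every points-to atom of $\psi$ must lie on one of $\varphi$. So the
new heap satisfies some $\psi_g$. So does $h$, which has the same domain and the
same contents in those cells. Therefore $\varphi\vdash\psi$ is equivalent to
$\varphi\vdash\{\psi_g\}_g$.
\end{enumerate}

Kimura and Tatsuta point out that
$\Arr(1,5)\vdash\exists yy'\,(\Arr(1,1+y)*2+y\mapsto y'*\Arr(3+y,5))$ is covered
neither by their condition nor by that of~\cite{BGK17}. In \SLAC\ its succedent is
the closed formula $\exists p\,(\Arr(1,p+1)*\Arr(p+2,p+2)*\Arr(p+3,5))$.

\section{Width Collapse}\label{sec:collapse}

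This section shows that it is enough to consider heaps in which few pointers cross
any address. We begin with two facts about paths.

\begin{lem}\label{lem:paths}
{\rm(1)} For $D\subseteq\Dom(h)$, we have $s,h|_D\models L(t,u;C)$ if and only if
$h$ has an $L$-path from $s(t)$ to $s(u)$ that satisfies $C$ and has footprint
$D$.

{\rm(2)} A heap has at most two $L$-paths from $a$ to $a'$, and such a path is
determined by its set of nodes.
\end{lem}
\begin{proof}
(1) Every node belongs to its own extent. Hence the $L$-paths of $h|_D$ are the
$L$-paths of $h$ whose footprint is contained in $D$. Side conditions read only
fields of nodes.

(2) A path from $a$ is determined by its length, which is the size of its node
set. If there were paths of lengths $k_1<k_2<k_3$, the last one would have the
repeated node $a_{k_1}=a_{k_2}=a'$.
\end{proof}

Let $f$ be a finite partial function on $\N$. The \emph{arc} of $a\in\Dom(f)$ is
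the closed interval with end points $a$ and $f(a)$. We say that $f$ has
\emph{width} at most $W$ if every number lies in the arcs of at most $W$ elements
of $\Dom(f)$. A heap has width at most $W$ if $\nx$, $\pv$ and $\en$ all do.

The idea of the next proof is that a formula can observe only two facts about the
order of an unshared piece of a list: whether it is increasing, and whether its
back pointers are correct. We can sort the interior of the piece and preserve
both.

\begin{prop}[Width Collapse]\label{prop:collapse}
Let $F$ be a formula with $\nu$ occurrences of list atoms and field atoms. For
every $(s,h)$ there is a heap $h'$ of width at most $24\nu+1$ such that
$s,h\models F$ if and only if $s,h'\models F$.
\end{prop}
\begin{proof}
Let $T$ consist of $s(t)$ and $s(u)$ for each list atom $L(t,u;C)$ of $F$, and of
$s(t)$ for each field atom $t\hookrightarrow_i u$. Then $|T|\le2\nu$. We change
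$h$ in two steps. Each step has the following property.
\begin{quote}
$(\dagger)$ It keeps the domain, all data, and all fields of the cells in $T$. For
each list atom $L(t,u;C)$ of $F$, there is a bijection between the old and the new
$L$-paths from $s(t)$ to $s(u)$ that preserves the footprint and, under every
store, each side condition allowed for $L$.
\end{quote}
By Lemma~\ref{lem:paths}(1), such a step preserves the truth of every atom of $F$
on every restriction of the heap, under every store that agrees with $s$ on the
parameters. By induction the same holds for all subformulas, since a formula binds
no parameters in its list and field atoms.

\medskip\noindent\textbf{Step 1: pointers.}
Consider the graph on $\Dom(h)$ with an edge from $a$ to $\nx(a)$ whenever
$\nx(a)\in\Dom(h)$. Restrict it to the set $R$ of cells reachable from
$T\cap\Dom(h)$. Suppose that this restricted graph has $\alpha$ cells of
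out-degree $0$, $\beta$ cells of in-degree at least $2$, and $\gamma$ cells of
in-degree $0$. Counting edges gives $|R|-\alpha\ge|R|-\gamma+\beta$. Every cell of
in-degree $0$ is in $T$, so $\alpha+\beta\le\gamma\le|T|$. Let $K$ consist of the
cells of $R$ that are in $T$, have out-degree $0$, or have in-degree at least $2$.
Then $|K|\le4\nu$.

Every cell of $R\setminus K$ has in-degree and out-degree $1$. No cycle lies in
$R\setminus K$, since it would not be reachable from $T$. Hence $R\setminus K$ is
partitioned into \emph{threads} $b_1,\dots,b_m$, where $\nx(b_i)=b_{i+1}$ for
$i<m$, and the predecessor of $b_1$ and the successor of $b_m$ are in $K$. A
thread is determined by the predecessor of $b_1$, so there are at most $|K|$
threads. Call a thread \emph{increasing} if $b_1<\dots<b_m$, and
\emph{back-linked} if $\pv(b_{i+1})=b_i$ for $1\le i<m$.

For each thread we define a new order $b'_1,\dots,b'_m$. If the thread is
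increasing or $m\le3$, this is the old order. Otherwise $b'_1=b_1$, $b'_m=b_m$,
and the other cells are listed in decreasing order. For $1\le i<m$ we set
\[
\nx(b'_i):=b'_{i+1},\qquad
\pv(b'_{i+1}):=\begin{cases}b'_i&\text{if the old thread is back-linked,}\\
b'_{i+1}&\text{otherwise.}\end{cases}
\]
For $a\in\Dom(h)\setminus R$ we set $\nx(a):=a$ and $\pv(a):=a$. Nothing else
changes. A new thread has the same cells, first cell and last cell as the old one.
It is increasing exactly when the old one is, and back-linked exactly when the old
one is.

We check $(\dagger)$. Take an $\ls$-path between two elements of $T$, in the old
heap or in the new one. Its nodes are in $R$. It can enter a thread only at the
first cell, and it cannot end in a thread, since threads are disjoint from $T$. So
its sequence of nodes is a concatenation of cells of $K$ and whole threads.
Replacing old threads by new ones is therefore a bijection between these paths. It
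preserves the node set, the first node and the last node.

An $\mls$-path is an $\ls$-path whose chunks are nonempty, disjoint and allocated.
This depends only on the node set and on $\sz$, so the bijection restricts to
$\mls$-paths. For the same reason it preserves footprints and all side conditions
other than $\inc$ and $\back$. These two conditions concern the first node, the
last node, and pairs of consecutive nodes. The field $\pv$ of the first node is
unchanged. A consecutive pair that is not inside one thread is unchanged, and so
is the field $\pv$ of its second member. The pairs inside a thread all satisfy
$\inc$, or $\back$, exactly when the thread is increasing, or back-linked,
respectively. So both conditions are preserved. The $\hls$-paths and their side
conditions do not involve $\nx$ or $\pv$.

Now we count the new arcs of $\nx$ that contain a given number. The cells of $K$
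give at most $|K|$ arcs. In each thread, $b'_1,b'_{m-1},b'_m$ give at most three.
The other arcs of the thread join neighbours in the monotone sequence
$b'_2,\dots,b'_{m-1}$, and give at most two. The arcs of the form $[a,a]$ give at
most one in total. So the width of $\nx$ is at most $6|K|+1\le24\nu+1$. The same
count applies to $\pv$, with $b'_1,b'_2,b'_m$ as the three exceptional cells.

\medskip\noindent\textbf{Step 2: sizes.}
In the heap obtained from Step 1, mark the cells in $T$. For each atom $L(t,u;C)$
of $F$ with $L\in\{\mls,\hls\}$, also mark the nodes of all $L$-paths from $s(t)$
to $s(u)$. Set $\sz(a):=0$ for every unmarked cell $a$.

The paths used for marking are not affected, and neither are the $\ls$-paths.
Conversely, the nodes of an $\mls$- or $\hls$-path of the new heap have positive
size. So they are unchanged, and the path existed before. This proves $(\dagger)$.

By Lemma~\ref{lem:paths}(2), at most $2\nu$ paths were used for marking. The
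chunks of one path are nonempty and disjoint, so a number lies in at most two arcs
$[a,\en(a)]$ of its nodes. An unmarked cell has the arc $[a,a]$. Hence $\en$ has
width at most $|T|+4\nu+1\le6\nu+1$. We take the resulting heap as $h'$.
\end{proof}

\section{Decision Procedure for Automata with Bounded Runs}\label{sec:aut}

This section solves the problem to which formulas will be reduced. It does not
refer to heaps. We use the decidability of Presburger arithmetic and the theorem
of Ginsburg and Spanier~\cite{GS66}: a Presburger-definable subset of $\N^d$ is,
effectively, a finite union of \emph{linear sets}
$\beta+\N\rho_1+\dots+\N\rho_r$ with $\beta,\rho_j\in\N^d$.

\begin{defi}
An \emph{instance with $k$ bounds} consists of a finite directed multigraph with
edge set $E$, sets of initial and final vertices, subsets $Z_1,\dots,Z_k$ of $E$,
and a Presburger formula $\Phi((x_e)_{e\in E},b_1,\dots,b_k)$. A
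\emph{$Z_i$-factor} of a walk is a sequence of consecutive edges of the walk that
all belong to $Z_i$. A \emph{solution} is a pair $(\pi,\vec b)$ of a walk from an
initial vertex to a final vertex and a vector in $\N^k$ such that
\begin{itemize}
\item $\Phi$ holds when $x_e$ is the number of occurrences of $e$ in $\pi$, and
\item for each $i$, every $Z_i$-factor of $\pi$ has length at most $b_i$.
\end{itemize}
\end{defi}

\begin{prop}\label{prop:aut}
It is decidable whether an instance has a solution.
\end{prop}

The idea is to describe walks by the strongly connected subgraphs they pass
through, and to approximate the solutions by a Presburger formula. If certain
quantities can all be large at once, evenly repeated cycles give a solution.
Otherwise one of them is small, and the description can be refined.

\subsection{Schemes}

A \emph{block} is a strongly connected subgraph with at least one edge, together
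with an entry vertex and an exit vertex. An \emph{item} is an edge or a block. A
\emph{scheme} from $v$ to $v'$ is a finite sequence of items that leads from $v$
to $v'$, each item starting where the preceding one ends. Different occurrences of
a block are treated as different blocks. A walk \emph{follows} a scheme if it is
obtained by replacing each block by a walk inside it from the entry to the exit.

\begin{lem}\label{lem:cover}
Given a subgraph $G$ and vertices $v,v'$ of $G$, one can compute finitely many
schemes from $v$ to $v'$, with all items inside $G$, such that every walk in $G$
from $v$ to $v'$ follows one of them.
\end{lem}
\begin{proof}
A walk never returns to a strongly connected component of $G$ that it has left.
List the possible sequences of components and connecting edges, and omit the
components that have no edge.
\end{proof}

Fix a scheme $S$. An item is \emph{$i$-free} if all its edges are in $Z_i$. An
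\emph{$i$-stretch} is a maximal nonempty sequence of consecutive $i$-free items.
It is \emph{exposed} if it contains a block and one of its neighbouring items is a
block. A \emph{contact} is a triple $(i,G,G')$ such that $G$ is an $i$-free block,
$G'$ is a block that is not $i$-free, and all items between them are $i$-free.
Here $G'$ may come before or after $G$.

The \emph{measure} of $S$ is the pair of the multiset of the numbers of edges of
its blocks and the number of its contacts. We compare measures lexicographically,
using the multiset order~\cite{DM79} in the first component. In that order a
multiset decreases when an element is replaced by finitely many smaller ones. The
order on measures is well-founded.

We define a Presburger formula $\chi_S$. Its variables are $b_1,\dots,b_k$ and
$x_{G,e}$ for each block $G$ and each edge $e$ of $G$. For a stretch $B$, let
$\ell(B)$ be the number of edge items of $B$ plus the sum of all $x_{G,e}$ with
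$G$ in $B$. Then $\chi_S$ is the conjunction of the following.
\begin{itemize}
\item[(a)] For each block $G$ with entry $v$ and exit $v'$, and each vertex $w$ of
$G$,
\[
\sum_{e\text{ leaves }w}x_{G,e}-\sum_{e\text{ enters }w}x_{G,e}=[w=v]-[w=v'],
\]
where $[\cdot]$ is $1$ if the equation is true and $0$ otherwise.
\item[(b)] $\Phi$, where $x_e$ is replaced by $\sum_Gx_{G,e}$ plus the number of
edge items equal to $e$.
\item[(c)] $\ell(B)\le b_i$ for each $i$ and each $i$-stretch $B$.
\end{itemize}
If $(\pi,\vec b)$ is a solution and $\pi$ follows $S$, then $\vec b$ and the
numbers of edges used in the blocks satisfy $\chi_S$.

The \emph{critical quantities} of $S$ are all the variables $x_{G,e}$ and $b_i$,
and the differences $b_i-\ell(B)$ for the exposed $i$-stretches $B$. We call $S$
\emph{unbounded} if, for every $c$, some assignment satisfies $\chi_S$ and makes
all critical quantities at least $c$. This is a Presburger sentence, so it is
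decidable.

\begin{lem}\label{lem:pump}
If some scheme from an initial vertex to a final vertex is unbounded, then the
instance has a solution.
\end{lem}
\begin{proof}
Let $S$ be such a scheme. The vectors of critical quantities of the assignments
satisfying $\chi_S$ form a finite union of linear sets. One of these sets contains
vectors whose least entry is arbitrarily large. The sum $\rho$ of its periods is
then positive in every coordinate. Choose a member $\beta$ of this set that is
positive in every coordinate. For each $\lambda\in\N$, the vector
$\beta+\lambda\rho$ gives an assignment satisfying $\chi_S$.

Let $G$ be a block. The numbers $\beta_{G,e}$ are positive and satisfy (a), and
$G$ is connected. By Euler's theorem there is a walk $\pi_G$ from the entry to the
exit that uses each $e$ exactly $\beta_{G,e}$ times. The numbers $\rho_{G,e}$ are
positive and satisfy (a) with right-hand side $0$. So there is a closed walk
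$\kappa_G$ at the exit that uses each $e$ exactly $\rho_{G,e}$ times. Let $\pi$ be
obtained from $S$ by replacing each block $G$ by $\pi_G\kappa_G^\lambda$, and take
$\vec b$ from $\beta+\lambda\rho$. Then $\Phi$ holds by (b). We show that the
bounds hold when $\lambda$ is large.

Let $d$ be an upper bound of all $|\pi_G|+2|\kappa_G|$. If $G$ is not $i$-free,
both $\pi_G$ and $\kappa_G$ contain an edge outside $Z_i$. So every $Z_i$-factor
of $\pi_G\kappa_G^\lambda$ has length at most $d$, and no $Z_i$-factor of $\pi$
contains all of this walk. Hence a $Z_i$-factor of $\pi$ meets at most one
$i$-stretch. If it meets none, its length is at most $2d$. If it meets the stretch
$B$, it has at most $\ell(B)$ edges from $B$, at most $d$ edges from each
neighbouring block, and no other edges. There are three cases.
\begin{itemize}
\item If $B$ has no neighbouring block, the length is at most $\ell(B)$, and
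$\ell(B)\le b_i$ by (c).
\item If $B$ contains no block, the length is at most $|S|+2d$, where $|S|$ is the
number of items.
\item Otherwise $B$ is exposed, and the length is at most $\ell(B)+2d$.
\end{itemize}
For $\lambda\ge|S|+2d$, every critical quantity is at least $|S|+2d$. Then the
length is at most $b_i$ in all cases.
\end{proof}

\begin{lem}\label{lem:refine}
If $S$ is not unbounded, one can compute a number $c$ and finitely many schemes,
with the same end points as $S$ and of smaller measure, such that the following
holds. For every solution $(\pi,\vec b)$ in which $\pi$ follows $S$, either
$b_i<c$ for some $i$, or $\pi$ follows one of these schemes.
\end{lem}
\begin{proof}
By testing $c=0,1,\dots$ we find $c$ such that every assignment satisfying
$\chi_S$ makes some critical quantity smaller than $c$. Consider the assignment
given by a solution that follows $S$. If some $b_i$ is smaller than $c$, there is
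nothing to prove. For each of the other critical quantities we give finitely many
schemes that cover the case where it is smaller than $c$.

\textbf{Case 1:} $x_{G,e}<c$. The part of $\pi$ in $G$ has the form
$\pi_0e\pi_1\cdots e\pi_j$, where $j<c$ and $\pi_0,\dots,\pi_j$ avoid $e$. Replace
$G$ in all possible ways by $S_0eS_1\cdots eS_j$ with $j<c$, where $S_0,\dots,S_j$
are given by Lemma~\ref{lem:cover} for $G$ without $e$ and the appropriate end
points. All new blocks have fewer edges than $G$, so the measure decreases.

\textbf{Case 2:} $b_i-\ell(B)<c$ for an exposed $i$-stretch $B$. Fix a block $G$
in $B$ and a neighbouring block $G'$ of $B$. We assume that $G'$ comes after $B$,
since the other case is symmetric. Let $\pi'$ be the part of $\pi$ in $G'$. The
longest prefix of $\pi'$ with all edges in $Z_i$ forms a $Z_i$-factor together
with the part of $\pi$ in $B$. So this prefix is shorter than $c$.

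If the prefix is all of $\pi'$, then $\pi$ follows a scheme obtained by replacing
$G'$ by fewer than $c$ edge items. This removes a block. Otherwise $\pi'$ starts
with at most $c$ edges of which the last is outside $Z_i$. Then $\pi$ follows the
scheme obtained by inserting these edges as items before $G'$ and moving the entry
of $G'$ accordingly. The subgraphs of the blocks stay the same, inserting edge
items creates no contact, and the contact $(i,G,G')$ disappears. In both subcases
there are finitely many possible schemes, and all have smaller measure.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:aut}]
We use induction on $k$. First let $k\ge1$, and fix $i$ and a number $r$. We can
decide whether there is a solution with $b_i=r$ as follows. Take the vertices
$(v,j)$ with $0\le j\le r$. An edge $e$ from $v$ to $v'$ has a copy from $(v,j)$
to $(v',j+1)$ if $e\in Z_i$ and $j<r$, and a copy from $(v,j)$ to $(v',0)$ if
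$e\notin Z_i$. The initial vertices are $(v,0)$ with $v$ initial, and the final
ones are $(v,j)$ with $v$ final. In $\Phi$, replace $b_i$ by $r$ and $x_e$ by the
sum over the copies of $e$. Replace each other $Z_{i'}$ by the set of copies of
its edges. This is an instance with $k-1$ bounds, and the induction hypothesis
applies to it.

For any $k\ge0$, the procedure keeps a finite collection of schemes. It starts
with those given by Lemma~\ref{lem:cover} for the whole graph and all pairs of an
initial and a final vertex. It repeats the following steps.
\begin{enumerate}
\item If no scheme is left, answer ``no''. Otherwise take a scheme $S$.
\item If $S$ is unbounded, answer ``yes''.
\item Otherwise apply Lemma~\ref{lem:refine}. If the instance has a solution with
$b_i<c$ for some $i$, answer ``yes''. If not, replace $S$ by the schemes of that
lemma.
\end{enumerate}
The test in step 3 is decidable by the first paragraph, and it is void for $k=0$.
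An answer ``yes'' is correct by Lemma~\ref{lem:pump} or by that test. The walk of
every solution always follows a scheme of the collection, so ``no'' is correct.
The replacements form a finitely branching forest in which measures decrease along
branches. By K\"onig's lemma the procedure terminates.
\end{proof}

\subsection{Constraints}

We restate Proposition~\ref{prop:aut} in logical form. Set variables range over
finite subsets of $\N$. Let $\run(X)$ be the greatest size of an interval
contained in $X$, with $\run(\emptyset)=0$. A \emph{constraint} is a Boolean
combination of formulas of the following three types, which may share free
variables:
\begin{itemize}
\item \emph{monadic formulas}, that is, formulas of the weak monadic second-order
logic of $(\N,\le)$;
\item \emph{arithmetic formulas}, that is, Presburger formulas that may use the
cardinalities $|X|$ of set variables as terms;
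\item \emph{run atoms} $\run(X)<t$.
\end{itemize}
Constant offsets and congruences modulo a constant are definable by monadic
formulas. We use the theorem of B\"uchi and Elgot~\cite{Buc60,Elg61}. A word over
$\{0,1\}^m$ defines sets $X_1,\dots,X_m$, where $X_j$ consists of the places whose
letter has $j$-th bit $1$. For a monadic formula with free variables among
$X_1,\dots,X_m$, one can compute a finite automaton that accepts exactly the words
whose sets satisfy the formula.

\begin{cor}\label{cor:constraints}
Satisfiability of constraints is decidable.
\end{cor}
\begin{proof}
By disjunctive normal form, it is enough to treat a conjunction of a monadic
formula, an arithmetic formula, and run atoms or their negations. Replace
$\neg(\run(X)<t)$ by $y'=y+t\land[y,y')\subseteq X$ with fresh $y,y'$. Replace
$\run(X)<t$ by $t=b+1\land\run(X)\le b$ with a fresh $b$. For each number variable
$y$ that is free in the monadic part $\mu$, take a fresh set variable $I_y$,
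replace $\mu$ by $\exists y\,(I_y=[0,y)\land\mu)$, and add $|I_y|=y$ to the
arithmetic part.

Now only set variables are free in the monadic part. Take its automaton, with one
bit for every free set variable of the conjunction. On an accepting walk, $|X|$ is
the number of edges whose letter has bit $1$ for $X$, and $\run(X)\le b$ bounds
the factors that consist of such edges. We quantify existentially all number
variables of the arithmetic part other than the bounds $b$. The result is an
instance that has a solution exactly when the conjunction is satisfiable.
\end{proof}

\section{Translation into Constraints}\label{sec:trans}

This section translates a closed formula $F$ into a constraint. Let $W$ be the
bound of Proposition~\ref{prop:collapse} for $F$. When a term $t$ is used in a
monadic formula, it stands for a fresh free variable $y_t$, and $y_t=t$ is
conjoined with the whole constraint. This is possible because terms contain only
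parameters.

\subsection{Coding of Heaps}

We take a set variable $H$ for the domain. For $f\in\{\nx,\pv,\en\}$ and
$1\le j\le W$ we take set variables $P^+_{f,j},Q^+_{f,j},P^-_{f,j},Q^-_{f,j}$. Let
$\langle f\rangle(p,q)$ be the monadic formula saying that, for some $j$,
\begin{itemize}
\item $p\in P^+_{f,j}$ and $q$ is the least element of $Q^+_{f,j}$ with $q\ge p$,
or
\item $p\in P^-_{f,j}$ and $q$ is the greatest element of $Q^-_{f,j}$ with
$q\le p$.
\end{itemize}
Let $\theta_1,\dots,\theta_r$ be the Presburger formulas in the data atoms of $F$,
and take set variables $V_1,\dots,V_r$. The constraint $\Code$ says the following.
\begin{itemize}
\item[(C1)] The three relations $\langle f\rangle$ are graphs of functions with
domain $H$, and $\langle\en\rangle(p,q)$ implies $p\le q$.
\item[(C2)] For each $J\subseteq\{1,\dots,r\}$, if some $p\in H$ has
$\{j\mid p\in V_j\}=J$, then
$\exists\vec\xi\,(\bigwedge_{j\in J}\theta_j\land\bigwedge_{j\notin J}\neg\theta_j)$.
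\end{itemize}
An assignment \emph{codes} $(s,h)$ if it extends $s$, gives $H$ the value
$\Dom(h)$, makes each $\langle f\rangle$ the graph of the function $f$ of $h$, and
makes $V_j\cap H$ the set of cells whose data satisfy $\theta_j$ under $s$.

\begin{lem}\label{lem:code}
{\rm(1)} Every assignment that satisfies $\Code$ codes some $(s,h)$.

{\rm(2)} If $h$ has width at most $W$, then $(s,h)$ is coded by an assignment that
satisfies $\Code$.
\end{lem}
\begin{proof}
(1) The first three fields are determined by (C1), with $\sz(a)=\en(a)-a$. By (C2)
we can choose suitable data for each cell separately.

(2) Fix $f$, and colour its arcs one by one in the order of their left end points.
The earlier arcs that meet the current arc contain its left end point, so there
are fewer than $W$ of them. Hence $W$ colours suffice to make the arcs of each
colour disjoint. Let $P^+_{f,j}$ consist of the cells $a$ with $f(a)\ge a$ whose
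arc has colour $j$, and let $Q^+_{f,j}=f(P^+_{f,j})$. For $a\in P^+_{f,j}$, the
only element of $Q^+_{f,j}$ in $[a,f(a)]$ is $f(a)$. Define $P^-_{f,j}$ and
$Q^-_{f,j}$ in the same way for $f(a)<a$. Then $\langle f\rangle$ is the graph of
$f$. Define $H$ and the $V_j$ from $h$. The data of $h$ are witnesses for (C2).
\end{proof}

\subsection{Coding of Lists}

Let $\sigma=L(t,u;C)$ be a list atom of $F$, and let $f$ be the link of $L$. The
monadic formula $\Path_\sigma(X)$ says that $X\subseteq H$, that the extents of
the elements of $X$ are nonempty, disjoint and contained in $H$, and that
\begin{itemize}
\item either $X=\emptyset$ and $t=u$,
\item or there is $q\in X$ with $f(q)=u$ such that $X$ is the least set that
contains $t$ and contains $f(p)$ for each of its elements $p\in H\setminus\{q\}$.
\end{itemize}
In the second case $X$ consists of $t,f(t),f(f(t)),\dots$ up to the first
occurrence of $q$. These cells are distinct, since after an earlier repetition $q$
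would never occur. Hence, in the coded heap, $\Path_\sigma(X)$ holds exactly when
$X$ is the node set of an $L$-path from $t$ to $u$. If $X$ is nonempty, $q$ is its
last node.

A constraint cannot measure a quantified set. However, there are at most two such
paths in the whole heap, so we can name them in advance. For $j=1,2$ take free set
variables $X^j_\sigma,D^j_\sigma,B^j_\sigma$. The monadic formula $\Lists$ says
the following for every list atom $\sigma$.
\begin{itemize}
\item Every $X$ with $\Path_\sigma(X)$ is equal to $X^1_\sigma$ or $X^2_\sigma$.
\item If $\Path_\sigma(X^j_\sigma)$, then $D^j_\sigma$ is the union of the extents
of the elements of $X^j_\sigma$, and $B^j_\sigma=D^j_\sigma\setminus X^j_\sigma$.
\end{itemize}
By Lemma~\ref{lem:paths}(2), in any assignment that codes a heap we can choose
these sets so that $\Lists$ holds.

Assume $\Lists$ and $\Path_\sigma(X^j_\sigma)$. The side conditions of this path
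are expressed as follows, and we write $C^j_\sigma$ for the conjunction over $C$.
\begin{itemize}
\item $\len=n$ and $\cells=n$ are the arithmetic formulas $|X^j_\sigma|=n$ and
$|D^j_\sigma|=n$.
\item $\has\ e$ is $e\in X^j_\sigma$. The condition $\inc$ says that $p<f(p)$ for
every node $p$ other than the last. Both are monadic.
\item $\back(v,w)$ says that $v=w$ if $X^j_\sigma$ is empty. Otherwise it says
that $\pv(t)=w$, that $v$ is the last node, and that $\pv(f(p))=p$ for every other
node $p$. This is monadic.
\item $\size\in U$ says that $\en(p)-p\in U$ for every node $p$. The set $U$ is
effectively ultimately periodic, so this is expressed by constant offsets and
congruences, and is monadic.
\item $\size\le v$ is $X^j_\sigma=\emptyset\lor\run(B^j_\sigma)<v$. Indeed, the
chunks are disjoint intervals, and $B^j_\sigma$ is obtained by deleting the first
cell of each. So the maximal intervals of $B^j_\sigma$ are the nonempty remainders
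of the chunks. If there is a node, the greatest chunk size is
$\run(B^j_\sigma)+1$.
\end{itemize}

\subsection{Translation of Formulas and Its Correctness}

For a subformula $G$ of $F$ and a set variable $D$, we define $G^D$. Pure
formulas, comparisons and congruences are unchanged, and the translation commutes
with $\neg$, $\land$, $\exists p$ and $\exists n$. The other cases are
\begin{align*}
\Arr(e,e')^D &:= e\le e'\land D=[e,e'],\\
(t\hookrightarrow_1u)^D &:= t\in D\land\langle\nx\rangle(t,u),\\
(t\hookrightarrow_2u)^D &:= t\in D\land\langle\pv\rangle(t,u),\\
(t\hookrightarrow_3u)^D &:= t\in D\land\langle\en\rangle(t,t+u),\\
\theta_j[e]^D &:= e\in D\land e\in V_j,\\
\sigma^D &:= \textstyle\bigvee_{j=1,2}
  (\Path_\sigma(X^j_\sigma)\land D=D^j_\sigma\land C^j_\sigma)
  \quad\text{for a list atom }\sigma,\\
(G_1*G_2)^D &:= \exists D_1D_2\,(D=D_1\cup D_2\land D_1\cap D_2=\emptyset
  \land G_1^{D_1}\land G_2^{D_2}),
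\end{align*}
where $D_1$ and $D_2$ are fresh.

\begin{prop}\label{prop:closed}
Satisfiability of closed formulas is decidable.
\end{prop}
\begin{proof}
Consider an assignment that codes $(s,h)$, satisfies $\Lists$, and has
$D\subseteq H$. It satisfies $G^D$ if and only if $s,h|_D\models G$. This follows
by induction on $G$. For a list atom we use Lemma~\ref{lem:paths}(1) and the
previous subsection, and the other cases restate the semantics.

It follows that $F$ is satisfiable if and only if $\Code\land\Lists\land F^H$ is.
For the if part we use Lemma~\ref{lem:code}(1). For the only-if part we take a
model of width at most $W$ by Proposition~\ref{prop:collapse}, code it by
Lemma~\ref{lem:code}(2), and choose sets that satisfy $\Lists$.

It remains to turn $F^H$ into a constraint. It is built by Boolean connectives and
quantifiers from monadic formulas, arithmetic formulas and run atoms. Positions
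and the set variables introduced for $*$ occur only in the monadic formulas.
Counters occur only in the arithmetic formulas. No other variables are bound by
these quantifiers. We treat the quantifiers from the innermost outwards. We put
the scope into disjunctive normal form and distribute the existential quantifier
over the disjunction. In each disjunct we then restrict it to the conjunction of
the formulas of the one type in which its variable can occur. This gives a formula
of that type again, and the stated restrictions on occurrences are kept. At the
end we have an equivalent constraint, and Corollary~\ref{cor:constraints} applies.
\end{proof}

\section{Decidability of Entailment Problem for \SLAC}\label{sec:dec}

This section proves the main theorem by eliminating the anchored symbolic heaps.
The idea, which for (A1) underlies the sorted entailments of~\cite{KT21}, is that
such a symbolic heap can read only finitely many cells, and their addresses are
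determined by the domain and the array sizes.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
An entailment $A\vdash B_1,\dots,B_k$ is valid exactly when the assertion
$A\land\neg B_1\land\dots\land\neg B_k$ is unsatisfiable. So it is enough to
decide satisfiability of an assertion $A$. Rename the bound variables of its
anchored symbolic heaps apart from all other variables. Let $M\ge1$ be an upper
bound on their numbers of spatial atoms. With fresh parameters $l_i,r_i$, define
\begin{align*}
\mathrm{Many}&:=\exists p_0\dots p_M\,\Bigl(p_0<\dots<p_M\land
  \bigwedge_{i=0}^M(\Al(p_i)\land\neg\Al(p_i+1))\Bigr),\\
\mathrm{Few}&:=\forall p\,\Bigl(\Al(p)\leftrightarrow
  \bigvee_{i=1}^M l_i\le p<r_i\Bigr).
\end{align*}
$\mathrm{Many}$ says that the domain has more than $M$ maximal intervals. In that
case all anchored symbolic heaps of $A$ are false. Otherwise $\mathrm{Few}$ holds
for some values of the $l_i$ and $r_i$.

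We define a finite set $\mathcal T$ of terms. Let
$\psi=\exists\vec y\,(\Pi\land\sigma_1*\dots*\sigma_m)$ be an anchored symbolic
heap of $A$. If it satisfies (A2), we put the addresses of its points-to atoms
into $\mathcal T$. Otherwise it satisfies (A1). Let $w_j$ be $1$ if $\sigma_j$ is
a points-to atom, and $u+1$ if $\sigma_j$ is $\Arr(t,t+u)$. We put
$l_i+\sum_{j\in J}w_j$ into $\mathcal T$ for all $1\le i\le M$ and
$J\subseteq\{1,\dots,m\}$. No term of $\mathcal T$ contains a bound variable.

Suppose that $\mathrm{Few}$ holds and that $\psi$ holds with certain values of
$\vec y$. We claim that the address $a$ of each points-to atom of $\psi$ is the
value of a term of $\mathcal T$. This is clear under (A2). Under (A1), consider
the maximal interval of the domain that contains $a$. By $\mathrm{Few}$, its least
element is some $l_i$. The atoms of $\psi$ partition the domain into intervals,
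and one of them is $\{a\}$. So $[l_i,a)$ is a union of some of these intervals,
and $a=l_i+\sum_{j\in J}w_j$ for some $J$.

For each $t\in\mathcal T$ take a tuple $\vec z_t$ of $\pt$ fresh parameters, and
define
\[
\mathrm{Read}:=\bigwedge_{t\in\mathcal T}
\bigl(\Al(t)\to(t\mapsto(\vec z_t)*\True)\bigr).
\]
For any store and heap, we can make $\mathrm{Read}$ true by choosing the
$\vec z_t$. Let $\psi^\flat$ be the pure formula saying that, for some $\vec y$,
\begin{itemize}
\item $\Pi$ holds;
\item the intervals of $\sigma_1,\dots,\sigma_m$ are nonempty and pairwise
disjoint, and their union is $\bigcup_i[l_i,r_i)$;
\item for each atom $v\mapsto(\vec u)$ of $\psi$, we have
$\bigvee_{t\in\mathcal T}(v=t\land\vec u=\vec z_t)$.
\end{itemize}
Assume $\mathrm{Few}\land\mathrm{Read}$. Then $\psi$ implies $\psi^\flat$ by the
claim. Conversely, a witness for $\psi^\flat$ partitions the domain as $\psi$
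requires, and by $\mathrm{Read}$ each points-to atom has the right contents. So
$\psi$ and $\psi^\flat$ are equivalent.

Let $A_0$ and $A_1$ be obtained from $A$ by replacing each anchored symbolic heap
$\psi$ by $\False$ and by $\psi^\flat$, respectively. We have shown that $A$ is
satisfiable if and only if the closed formula
\[
(\mathrm{Many}\land A_0)\lor(\mathrm{Few}\land\mathrm{Read}\land A_1)
\]
is satisfiable. This is decidable by Proposition~\ref{prop:closed}.
\end{proof}

\begin{rem}
No decision procedure for all of \SLAC\ has elementary complexity. A first-order
sentence about finite binary words with order becomes a closed formula when its
quantifiers are restricted to positions below a parameter and $\Al(p)$ is read as
the letter at $p$. Satisfiability of such sentences is
non-elementary~\cite{Sto74}.
\end{rem}

\section{Undecidability for Two-Sided Size Bounds}\label{sec:undec}

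In \SLAC, a lower bound on all chunk sizes of a list can be given only by a
constant. This section shows that this restriction cannot simply be removed. Let
$\size\ge v$ be the side condition that $\sz(a)\ge s(v)$ for every node $a$. The
idea is to overlay two lists with chunk sizes $y$ and $y+1$, which cannot share a
node.

\begin{thm}\label{thm:undec}
If $\size\ge v$ is added to \SLAC, then satisfiability and entailment are
undecidable. Satisfiability is already undecidable for formulas built by $\land$
and $*$ from linear equations, array atoms, and atoms
$\hls(t,u;\size\le v,\size\ge v)$.
\end{thm}
\begin{proof}
Write $\hls_v(t,u)$ for the last atom, and define
\[
\mathrm{Sq}(x,y,z):=\hls_y(x,x+z)\land\bigl(\Arr(x,x)*\hls_{y+1}(x+1,x+z)\bigr).
\]
Fix values of $x,y,z$ with $y\ge1$. We claim that some heap satisfies this formula
if and only if $z=y^2$. Any such heap has domain $[x,x+z)$. By the Chinese
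remainder theorem, and since $y^2<y(y+1)$, the number $y^2$ is the least natural
number that is $0$ modulo $y$ and $1$ modulo $y+1$.

Suppose that the formula holds. The first list shows that $z$ is $0$ modulo $y$,
and the second that $z$ is $1$ modulo $y+1$. So $z\ge y^2$. If $z>y^2$, then
$x+y^2$ is a node of both lists, and its size is both $y$ and $y+1$. Hence
$z=y^2$. Conversely, let $z=y^2$. For $0\le j<z$, give the cell $x+j$ the size $y$
if $j$ is $0$ modulo $y$, and the size $y+1$ if $j$ is $1$ modulo $y+1$. No $j$
falls under both cases. With arbitrary values in the other fields, this heap
satisfies the formula.

Solvability of polynomial equations in $\N$ is undecidable~\cite{Mat93}. The
equation $w=uv$ is equivalent to
\[
(u+v+2)^2=(u+1)^2+(v+1)^2+2(w+u+v+1).
\]
So a polynomial equation reduces to a conjunction $\Pi$ of linear equations
together with equations $z_i=y_i^2$ for $1\le i\le m$, where $\Pi$ implies
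$y_i\ge1$. Take fresh parameters $x_1,\dots,x_m$. They can be chosen so that the
intervals $[x_i,x_i+z_i)$ are disjoint. Hence the system is solvable exactly when
\[
F:=\Pi\land\bigl(\mathrm{Sq}(x_1,y_1,z_1)*\dots*\mathrm{Sq}(x_m,y_m,z_m)\bigr)
\]
is satisfiable, that is, exactly when $F\vdash\False$ is invalid.
\end{proof}

\section{Conclusion}\label{sec:concl}

We have proved that entailment in \SLAC\ is decidable. This joins the two
decidable systems of Kimura and Tatsuta in one system, and extends them by lists
of arrays, list lengths, overlays, negation, and restricted quantifiers of any
alternation depth. The proof rests on width collapse and on a decision procedure
for automata with bounded runs. Variable bounds on chunk sizes from both sides
make the problem undecidable.

Our procedure does not improve the complexity bounds known for the smaller
systems, and we have not determined the complexity of the quantifier-free part of
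\SLAC. We also leave open whether decidability holds when variable lower bounds on
chunk sizes are allowed in place of variable upper bounds.

\end{document}
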